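\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}

\title{Equilibrium distribution of private reputations\\ under partial observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperation by indirect reciprocity depends on how widely opinions are shared. This is measured by the distribution of goodness, the fraction of the population that regards a given individual as good. Fujimoto and Ohtsuki approximated this distribution when everyone observes every interaction, and left partial observation open. We treat every observation probability $0<\theta\le1$, in a well-mixed population of $N$ discriminators who share one norm and make independent assessment errors. For fourteen of the sixteen deterministic second-order norms, including the four they studied, the stationary distribution converges to the unique solution of a fixed-point equation. At fixed error rates, the expected Wasserstein error is $O(N^{-1/2}+(\theta N)^{-1})$. For $\theta<1$, the solution under Scoring is a Bernoulli convolution. Under Simple Standing and Shunning, the point masses of full observation are replaced by a density, and we calculate the exponents of its power-law peaks. Under Simple Standing, this density is bounded exactly when $\theta$ does not exceed the defection rate. We determine that rate for rare errors, uniformly in $\theta$.
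\end{abstract}

\section*{Introduction}
In indirect reciprocity, help is returned by people who have learned of it, so cooperation rests on reputations \cite{NS}. The classical theory gives each individual a single public reputation \cite{OI}. When assessment is private, the state of the population is instead an image matrix, which records what everyone thinks of everyone \cite{Uchida,Hilbe}. Observers of the same action form correlated opinions, and these correlations make the matrix difficult to analyze.

Fujimoto and Ohtsuki \cite{FO22} described the matrix through the distribution of goodness. Assuming that everyone observes every interaction, they approximated its equilibrium by a Gaussian mixture for four norms. They later treated all second-order norms with rare mutants \cite{FO23}, and derived an equation for the leading eight, which they solved numerically \cite{FO24}. All three studies assume full observation. The first explicitly leaves open the case in which only a proportion $0<\theta<1$ observes.

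Several studies bear on this problem. Okada et al.\ \cite{Okada} analyzed the opposite extreme of a single observer, and Morsky et al.\ \cite{Morsky} proved stability for closed differential equations of that type. Uchida and Sasaki \cite{US} found that the mean goodness under Stern Judging is $1/2$ also under partial observation. The closest work is that of Krellner and Han \cite{KH}, who allow any $\theta$ and many norms. They replace the distribution by two groups, which gives accurate but, as they note, inexact predictions. Murase and Hilbe \cite{MH} expressed the stability of conditional cooperation through the first two moments of goodness, and used simulations to obtain these moments for $\theta<1$. We know of no earlier determination of the distribution for Simple Standing or Shunning at intermediate $\theta$.

This study gives three results for a population of discriminators with a common norm. Theorem~\ref{thm:main} derives the equilibrium distribution from the finite image matrix, with an explicit error bound, for every $\theta$ and all but two of the deterministic second-order norms. At $\theta=1$, it proves that the positions, masses and widths of the Gaussians in \cite{FO22} are asymptotically correct. Theorem~\ref{thm:shape} describes the equilibrium under Simple Standing and Shunning for $\theta<1$ and identifies when its peaks are infinitely high. Theorem~\ref{thm:rare} gives the defection rate under Simple Standing when errors are rare.

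\section*{Model}
There are $N\ge2$ individuals. We write $\beta_{ji}(n)=1$ if $j$ regards $i$ as good after $n$ steps, and $\beta_{ji}(n)=0$ otherwise. The goodness of $i$ is $p_i=N^{-1}\sum_j\beta_{ji}$. Time is $t=n/N$, and $\phi_t=N^{-1}\sum_i\delta_{p_i}$ is the distribution of goodness.

At step $n$, a donor $D_n$ and a recipient $R_n$ are drawn independently and uniformly. The donor is a discriminator: it intends to cooperate (C) if it regards the recipient as good, and to defect (D) otherwise. The actual action $A_n$ is the opposite one with probability $e_1\in[0,1/2]$. Each individual then observes the interaction independently with probability $\theta\in(0,1]$. An observer judges the donor by the common norm, and its verdict is independently reversed with probability $e_2\in(0,1/2)$. All other opinions are unchanged. The model of \cite{FO22} is the case $\theta=1$. We put
\[
\alpha=1-2e_1,\qquad \rho=1-2e_2,\qquad \lambda=1-\theta,\qquad w_k=\theta\lambda^k\ \ (k\ge0),\qquad h(x)=e_1+\alpha x .
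\]

A second-order norm gives a verdict, good (G) or bad (B), in four cases: cooperation with a good recipient, cooperation with a bad one, defection against a good one, and defection against a bad one. The recipient is good or bad according to the observer. Listing the verdicts in this order, Stern Judging (SJ) is GBBG, Simple Standing (SS) is GGBG, Shunning (SH) is GBBB, and Scoring (SC) is GGBB. We call a norm \emph{admissible} unless it is BGGG or BBBG. In particular, every norm that approves of helping a good recipient is admissible.

Suppose that an observer regards the recipient as good with probability $x$. After action $A$, it judges the donor good with probability $f^A(x)$. These are the C-map and D-map of \cite{FO22}. Each is one of
\[
e_2,\qquad 1-e_2,\qquad e_2+\rho x,\qquad 1-e_2-\rho x .
\]

\section*{An overview of results}
For a probability measure $\phi$ on $[0,1]$, define
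\[
K\phi=\int\bigl\{h(x)\,\delta_{f^{\rm C}(x)}+(1-h(x))\,\delta_{f^{\rm D}(x)}\bigr\}\,\phi(\mathrm{d}x).
\]
This describes the approval that a donor earns among the observers when the recipient's goodness has law $\phi$. The rest of the population keeps its opinion. The candidate equilibrium condition is therefore
\begin{equation}\label{eq:fix}
X\overset{\rm d}{=}\lambda X'+\theta Y,\qquad X,X'\sim\phi,\quad Y\sim K\phi,\quad X'\text{ and }Y\text{ independent}.
\end{equation}
The underlying one-step mean update also appears in \cite{KH}. Equation~\eqref{eq:fix} is linear in $\phi$ for $\theta=1$, but quadratic for $\theta<1$.

Let $W$ be the Wasserstein distance, the least value of $\E|X-X'|$ over couplings of two laws. It equals the largest difference of their integrals against a $1$-Lipschitz function, and also the $L^1$ distance between their distribution functions. We write $\mathcal{B}(N,x)$ for the binomial law.

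\begin{theorem}\label{thm:main}
Let the norm be admissible, $0<\theta\le1$, $0\le e_1\le1/2$ and $0<e_2<1/2$.
\begin{enumerate}
\item[(a)] Equation~\eqref{eq:fix} has exactly one solution $\phi^*$ on $[0,1]$. Let $\Psi\phi$ be the law of $\sum_{k\ge0}w_kY_k$, where the $Y_k$ are independent with law $K\phi$. Then $\phi^*=\Psi\phi^*$ and $W(\Psi^m\delta_{1/2},\phi^*)\le\rho^m$.
\item[(b)] For every initial image matrix and every $t=n/N$,
\begin{equation}\label{eq:bound}
\E\,W(\phi_t,\phi^*)\le\Delta:=\frac{1}{2e_2\sqrt N}+\frac{1}{2e_2^3\,\theta N}+(1+2\theta t)\exp(-2e_2\theta t).
\end{equation}
In the stationary state, the bound holds without the last term.
\item[(c)] The goodness $p$ of a uniformly chosen individual at time $t$ can be coupled with variables $X$ and $S$ such that $S$ has law $\mathcal{B}(N,X)$ given $X$, and
\[
W(\mathrm{law}(X),\phi^*)\le\Delta,\qquad \E|Np-S|\le\frac{1}{2e_2^2\theta}+N\exp(-2e_2\theta t).
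\]
If $\theta,e_1,e_2$ are fixed, $N\to\infty$ and $t/\log N\to\infty$, then
\begin{equation}\label{eq:clt}
\bigl(X,\ \sqrt N\,(p-X)\bigr)\ \Longrightarrow\ \bigl(X^*,\ \sqrt{X^*(1-X^*)}\;G\bigr),
\end{equation}
where $X^*\sim\phi^*$ and $G$ is an independent standard normal variable.
\end{enumerate}
\end{theorem}

Thus, at fixed error rates, $\phi^*$ describes the stationary population whenever the expected number of observers $\theta N$ is large. The next two sections prove the theorem. We then calculate the shape of $\phi^*$.

\section*{Formulation of macroscopic dynamics}
Goodness alone does not determine a given donor's behavior, because the donor acts on its own row of the matrix. Moreover, its past actions reveal information about that row. We show that the effect of this information is of order $1/(\theta N)$. The argument traces opinions backward in time, as in the duality for the noisy voter model \cite{GM}.

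\medskip\noindent{\bf Marks and traces}: Give each individual $j$ at each step $m$ an independent mark $\omega_{j,m}$. The mark is \emph{miss} with probability $\lambda$, \emph{judge} with probability $\theta\rho$, and \emph{set G} or \emph{set B} with probability $\theta e_2$ each. Accordingly, $j$ keeps its opinion of the donor, applies the norm without error, or adopts the indicated opinion. This reproduces the model.

The \emph{trace} of $(j,i,n)$ is a path that starts at $y_n=i$ and runs backward. If $y_m\ne D_m$, then $y_{m-1}=y_m$. If $y_m=D_m$, the trace reads $\omega_{j,m}$. It stays in place on a miss, jumps to $y_{m-1}=R_m$ on a judge mark, and stops on a set mark. Given the pairs and actions, $\beta_{ji}(n)$ is determined by the marks read, together with one initial entry if the trace reaches time $0$. A trace survives each step with probability
\[
z=1-2e_2\theta/N .
\]

\medskip\noindent{\bf Predicted goodness}: Fix the initial matrix. Let $X(0)$ be a random vector in $[0,1]^N$, independent of the dynamics. At step $m$, change only the donor's coordinate, by
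\begin{equation}\label{eq:pred}
X_{D_m}(m)=\lambda X_{D_m}(m-1)+\theta f^{A_m}\bigl(X_{R_m}(m-1)\bigr).
\end{equation}
Here $A_m$ is the action taken in the actual process.

Call a mark \emph{used by step $n$} if it is read by the trace of $(D_s,R_s,s-1)$ for some $s\le n$. These are the marks needed to determine the first $n$ actions. Let $\F_n$ be generated by $X(0)$, the first $n$ pairs and action errors, the positions and values of the marks used by step $n$, and auxiliary independent uniform variables $U_1,\dots,U_n$. The last are needed only in the next section. By induction, $A_1,\dots,A_n$ and $X(n)$ are $\F_n$-measurable.

\begin{lemma}\label{lem:rows}
For each $n$, there is a random binary matrix $\tilde\beta$ whose rows are independent given $\F_n$, such that $\Pp(\tilde\beta_{ji}=1\mid\F_n)=X_i(n)$ and, for every $i$,
\[
\frac1N\sum_j\Pp\bigl(\tilde\beta_{ji}\ne\beta_{ji}(n)\bigr)\le\eta_n:=\frac{1}{2e_2^2\theta N}+z^n .
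\]
\end{lemma}

\begin{proof}
The used marks can be revealed one at a time, with each position determined by the pairs and the values already revealed. Given $\F_n$, the unused marks are therefore independent and have their original law. Replace the used marks by fresh independent copies. The resulting array has the original law and is independent of $\F_n$.

Draw new initial entries $\tilde\beta_{ji}(0)$ independently with means $X_i(0)$. Update them for $n$ steps with the new marks, keeping the \emph{original} pairs and actions, and call the result $\tilde\beta$. Given $\F_n$, its rows are independent. The conditional means of its entries obey Eq.~\eqref{eq:pred}, and so equal $X_i(n)$.

We have $\tilde\beta_{ji}=\beta_{ji}(n)$ unless the original trace of $(j,i,n)$ reaches time $0$ or reads a used mark. The first event has probability $z^n$. In the second event, there is an $s\le n$ such that the trace is alive at time $s$, $D_s=j$, and the trace meets that of $(j,R_s,s-1)$ at some time $m\le s-1$.

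Take $j$ uniformly at random and fix $s$. The probability that the trace is alive at time $s$ and $D_s=j$ is $z^{n-s}/N$. Condition on this event. The law of the path $y_n,\dots,y_s$ does not depend on $j$, so $y_s=j$ has probability $1/N$. Also, $R_s=y_s$ has probability $1/N$. If neither occurs, the two traces are at different positions at time $s-1$.

While they are apart, at most one of them reads a mark at each step. A mark other than a miss stops that trace with probability $2e_2$, and otherwise sends it to a uniform position. The expected number of jumps before the first stop or meeting is thus at most $\rho/(2e_2)$. Each jump hits the other trace with probability $1/N$. Hence the conditional probability of meeting is at most
\[
\frac1N\Bigl(2+\frac{\rho}{2e_2}\Bigr)\le\frac{1}{e_2N}.
\]
Summing over $s$ and using $\sum_{s\le n}z^{n-s}/N\le1/(2e_2\theta)$ completes the proof.
\end{proof}

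\section*{Time change of the goodness distribution}
We next show that the errors in Lemma~\ref{lem:rows} do not accumulate. The small slopes of the two maps do not suffice for this, since the recipient's goodness also affects which map is applied. The following lemma accounts for both effects.

\begin{lemma}\label{lem:contract}
For each admissible norm, there is a closed interval $J\subset[e_2,1-e_2]$, containing $1/2$ and mapped into itself by both maps, such that $W(K\phi,K\phi')\le\rho\,W(\phi,\phi')$ for all laws $\phi,\phi'$ on $J$.
\end{lemma}

\begin{proof}
If neither map is constant, both fix $1/2$, and we take $J=\{1/2\}$. For the other cases, let $g$ be $1$-Lipschitz. The derivative of $h\,g(f^{\rm C})+(1-h)\,g(f^{\rm D})$ is bounded in absolute value by
\[
L=\alpha|f^{\rm C}-f^{\rm D}|+h\,|(f^{\rm C})'|+(1-h)\,|(f^{\rm D})'| .
\]
It suffices to show that $L\le\rho$ on $J$. If both maps are constant, then $L\le\alpha\rho$, and we take $J=[e_2,1-e_2]$.

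Suppose that one map is a constant $\mu$ and the other, $f$, is not. The map $f$ is applied with probability $e_1+\alpha y$, where $y=x$ if $f=f^{\rm C}$ and $y=1-x$ if $f=f^{\rm D}$. The function $|f-\mu|$ is either $\rho(1-y)$ or $\rho y$.

In the first case, which includes SS, we have $L=\rho(\alpha+e_1)\le\rho$, and we take $J=[e_2,1-e_2]$. In the second case, $L=\rho(e_1+2\alpha y)$. If $f$ is increasing, the norm is SH or GGGB. The interval $J$ between $\mu$ and $1/2$ is then invariant, and $y\le1/2$ on it, so $L\le\rho$. If $f$ is decreasing, the norm is BGGG or BBBG, which we excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:contract}, the right side of Eq.~\eqref{eq:fix} defines a contraction on the laws on $J$, with constant $\lambda+\theta\rho<1$. It has a unique fixed point $\phi^*$ there. For any solution on $[0,1]$, let $H$ be the greatest distance from a point of its support to $J$. Both maps are $\rho$-Lipschitz and preserve $J$, and the distance to $J$ is convex. Hence $H\le(\lambda+\theta\rho)H$, so $H=0$. This proves uniqueness. Iterating Eq.~\eqref{eq:fix} gives $\phi^*=\Psi\phi^*$. Since $\sum_kw_k=1$, the map $\Psi$ contracts the laws on $J$ by the factor $\rho$.

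\smallskip
(b) We compare $X(n)$ with independent particles $Z_i(n)$, following the coupling method for propagation of chaos \cite{Sznitman,FM}. Let $X(0)=Z(0)$ have independent coordinates of law $\phi^*$. Then every $X_i(n)$ lies in $J$, whatever the initial image matrix is. Write $\phi^X$ and $\phi^Z$ for the empirical measures at step $n$.

Put $b_{ji}=\Pp(\beta_{ji}(n)=1\mid\F_n)$. Lemma~\ref{lem:rows} gives
\[
N^{-2}\sum_{i,j}\E|b_{ji}-X_i(n)|\le\eta_n .
\]
Let $Y=f^{A_{n+1}}(X_{R_{n+1}}(n))$. Given $\F_n$ and $D_{n+1}=j$, its law is
\[
\nu_j=\frac1N\sum_i\bigl\{h(b_{ji})\,\delta_{f^{\rm C}(X_i(n))}+(1-h(b_{ji}))\,\delta_{f^{\rm D}(X_i(n))}\bigr\}.
\]
Therefore $W(\nu_j,K\phi^X)\le N^{-1}\sum_i|b_{ji}-X_i(n)|$.

Given $\F_n$ and $D_{n+1}$, use $U_{n+1}$ and the quantile coupling to construct $Y^*$ with law $K\phi^*$, optimally coupled to $Y$. Replace the donor's coordinate $Z_{D_{n+1}}$ by $\lambda Z_{D_{n+1}}+\theta Y^*$. The conditional law of $Y^*$ is fixed, so $Y^*$ is independent of $(\F_n,D_{n+1})$. By Eq.~\eqref{eq:fix} and induction, $Z(n)$ is $\F_n$-measurable and has independent coordinates of law $\phi^*$ for every $n$. Its empirical distribution function has variance at most $1/(4N)$ at each point, so $\E W(\phi^Z,\phi^*)\le1/(2\sqrt N)$.

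Let $u_n=N^{-1}\sum_i\E|X_i(n)-Z_i(n)|$. The triangle inequality and Lemma~\ref{lem:contract} give $\E|Y-Y^*|\le\eta_n+\rho u_n+\rho/(2\sqrt N)$. Consequently,
\[
u_{n+1}\le\Bigl(1-\frac\theta N\Bigr)u_n+\frac\theta N\E|Y-Y^*|\le z\,u_n+\frac\theta N\Bigl(\eta_n+\frac{\rho}{2\sqrt N}\Bigr).
\]
Since $u_0=0$ and $z\ge1/2$, we obtain
\[
u_n\le\frac{1}{4e_2^3\theta N}+\frac{\rho}{4e_2\sqrt N}+2\theta t\,z^n .
\]
By Lemma~\ref{lem:rows}, $S_i=\sum_j\tilde\beta_{ji}$ has law $\mathcal{B}(N,X_i(n))$ given $\F_n$, and $\E|Np_i-S_i|\le N\eta_n$. Thus $\E|p_i-X_i(n)|\le\eta_n+1/(2\sqrt N)$, and
\[
\E W(\phi_t,\phi^*)\le\eta_n+u_n+N^{-1/2}\le\Delta .
\]
The last step uses $e_2<1/2$ and $z^n\le\exp(-2e_2\theta t)$. For the stationary statement, average over a stationary initial matrix and let $t\to\infty$.

\smallskip
(c) Take $X=X_i(n)$ and $S=S_i$ for a uniformly chosen $i$. The two bounds follow from $u_n\le\Delta$ and $\E|Np_i-S_i|\le N\eta_n$. In the stated limit, $X\Rightarrow X^*$ and $\E|Np-S|=O(1)$. The central limit theorem for $\mathcal{B}(N,x)$ is uniform over $x\in[e_2,1-e_2]$, which gives Eq.~\eqref{eq:clt}.
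\end{proof}

\section*{A calculation of the equilibrium state}
\subsection*{Equilibrium under each of the four norms}

\noindent{\bf Under SJ}: Here $J=\{1/2\}$, so $\phi^*=\delta_{1/2}$ and $X=1/2$ in Eq.~\eqref{eq:clt}. The single Gaussian with mean $1/2$ and variance $1/(4N)$ found in \cite{FO22} is therefore the correct limiting form for every fixed $\theta$.

\medskip\noindent{\bf Under SC}: The mean $\bar x$ of $\phi^*$ satisfies $\bar x=e_2+\rho h(\bar x)$, so $\bar x=1/2$. Hence $K\phi^*$ gives equal masses to $e_2$ and $1-e_2$, and Theorem~\ref{thm:main}(a) yields
\[
X^*\overset{\rm d}{=}\frac12+\frac{\rho\theta}{2}\sum_{k\ge0}\pm(1-\theta)^k ,
\]
with independent fair signs. This is a rescaled Bernoulli convolution. It is supported on a Cantor set of length zero for $1/2<\theta<1$, and is uniform on $[e_2,1-e_2]$ for $\theta=1/2$. Solomyak \cite{Solomyak} proved that $\sum\pm\lambda^k$ has a density for almost every $\lambda\in(1/2,1)$. Erd\H{o}s \cite{Erdos} proved that it is singular for $\lambda=(\sqrt5-1)/2$. Thus $\phi^*$ has a density for almost every $\theta<1/2$, but not for $\theta=(3-\sqrt5)/2$.

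\medskip\noindent{\bf Under SS and SH}: One map is a constant $\mu_1$. The other, $f$, is applied with probability $r(x)$:
\[
\begin{array}{llll}
\text{SS:}&\mu_1=1-e_2,&f(x)=1-e_2-\rho x,&r=1-h,\\
\text{SH:}&\mu_1=e_2,&f(x)=e_2+\rho x,&r=h.
\end{array}
\]

For $\theta=1$, the solution of $\phi^*=K\phi^*$ is $\sum_jq_j\delta_{\mu_j}$, where $\mu_{j+1}=f(\mu_j)$ and $q_{j+1}=r(\mu_j)q_j$. The variable $X$ in the proof of Theorem~\ref{thm:main} starts in the set $\{\mu_j\}$ and never leaves it. Each point of this set is isolated. By Eq.~\eqref{eq:clt}, $\Pp(X=\mu_j)\to q_j$, and given $X=\mu_j$ the goodness is asymptotically normal with mean $\mu_j$ and variance
\[
\frac{\mu_j(1-\mu_j)}{N}=\frac{1-\rho^{2j}}{4N}.
\]
The same argument applies to the two atoms of SC. This recovers all the Gaussian mixtures of \cite{FO22}.

For $\theta<1$, put
\[
d=\int r\,\mathrm{d}\phi^*,\qquad \gamma=\frac{\log(1-d)}{\log(1-\theta)} .
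\]
The number $d$ is the defection rate under SS and the cooperation rate under SH. Both $r$ on $J$ and $d$ lie in $[e_2,1-e_2]$. A donor of goodness $u$ who meets a recipient of goodness $v$ moves to one of
\[
T(u)=\lambda u+\theta\mu_1,\qquad M(u,v)=\lambda u+\theta f(v).
\]
Consider finite expressions built from the symbol $\mu_1$ by the unary operation $T$ and the binary operation $M$. The \emph{class} $\ell(x)$ of a real number $x$ is the least number of occurrences of that symbol in an expression with value $x$. We set $\ell(x)=\infty$ if there is no such expression. Then
\begin{equation}\label{eq:class}
\ell(\mu_1)=1,\qquad \ell(T(u))\le\ell(u),\qquad \ell(M(u,v))\le\ell(u)+\ell(v).
\end{equation}
Only $\mu_1$ has class $1$. The points of class $2$ are $\mu_1+w_k(f(\mu_1)-\mu_1)$ for $k\ge0$. Under SS, they describe a class-$1$ individual who defected against another such individual and has since cooperated $k$ times. At $\theta=1$, the definition gives $\ell(\mu_j)=j$, the classes of \cite{FO22}.

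\begin{theorem}\label{thm:shape}
Let the norm be SS or SH, with $0<\theta<1$, $0\le e_1\le1/2$ and $0<e_2<1/2$.
\begin{enumerate}
\item[(a)] The law $\phi^*$ has a density.
\item[(b)] If $k\ge0$ is an integer and $\gamma\ell(x)>k+1$, the density is $C^k$ near $x$.
\item[(c)] If $\gamma\ell(x)<1$, then $\phi^*([x-\delta,x+\delta])/\delta^{\gamma\ell(x)}$ stays between two positive constants as $\delta\to0$. In particular, the density is unbounded near $x$.
\item[(d)] The density is bounded if and only if $\theta\le d$. It is continuous on $\mathbb{R}$ if $\theta<d$.
\end{enumerate}
\end{theorem}

The proof is in the Supplementary Information (SI). Any positive chance of missing an interaction removes every atom. The points of class $j$ remain infinitely high peaks when $j\gamma<1$, and are points of continuity when $j\gamma>1$. Table~\ref{tab} summarizes the four norms.

\begin{table}[ht]
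\centering
\begin{tabular}{c|l|l}
norm & $\theta=1$ \cite{FO22} & $0<\theta<1$\\\hline
SJ & one atom & one atom\\
SC & two atoms & Bernoulli convolution with ratio $1-\theta$\\
SS & infinitely many atoms & density, bounded iff $\theta\le$ defection rate\\
SH & infinitely many atoms & density, bounded iff $\theta\le$ cooperation rate
\end{tabular}
\caption{The large-population equilibrium $\phi^*$.}\label{tab}
\end{table}

\noindent{\bf Remarks on SS}: Take $e_1=e_2=0.1$, as in the simulations of \cite{FO22}, and put $m_k=\E(1-X^*)^k$. The mean of Eq.~\eqref{eq:fix} gives $0.44m_1+0.64m_2=0.18$. Since $X^*\in[0.1,0.9]$, we have $m_1^2\le m_2\le m_1-0.09$. Hence $d=0.1+0.8m_1$ lies in $[0.276,0.331]$ for every $\theta$. The density is therefore continuous for $\theta\le0.27$ and unbounded for $0.34\le\theta<1$. At $\theta=0.9$, it is unbounded near every point of class at most $5$.

For rare errors, $d$ can be calculated to leading order. Let $\Theta_1,\Theta_2,\dots$ be independent, each taking the value $w_k$ with probability $w_k$. Put $\zeta_0=0$ and $\zeta_k=\Theta_k(1-\zeta_{k-1})$, and define
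\begin{equation}\label{eq:a}
\frac1{a(\theta)}=2+\sum_{n\ge1}\E\prod_{k=1}^n(1-\zeta_k).
\end{equation}

\begin{theorem}\label{thm:rare}
We have $\theta/(2+\theta)\le a(\theta)\le\theta/2$. Under SS, as $\varepsilon=e_1+e_2\to0$ with $e_2>0$,
\begin{equation}\label{eq:rare}
d\,\bigl(d+a(\theta)\bigr)=\varepsilon\,(1+o(1)),
\end{equation}
uniformly in $\theta\in(0,1]$ and in the ratio $e_1/e_2$.
\end{theorem}

The proof is in the SI. It follows that $d\sim\varepsilon/a(\theta)$ when $\theta\gg\sqrt\varepsilon$, and $d\sim\sqrt\varepsilon$ when $\theta\ll\sqrt\varepsilon$. The peaks disappear between these regimes. Indeed, $\theta\le d$ is equivalent to $\theta(\theta+a)\le d(d+a)$, and $\theta(\theta+a)$ lies between $\theta^2(3+\theta)/(2+\theta)$ and $3\theta^2/2$. For each $\eta\in(0,1)$ and all sufficiently small $\varepsilon$, the density is thus
\[
\text{bounded if }\ \theta\le(1-\eta)\sqrt{2\varepsilon/3},\qquad\text{unbounded if }\ (1+\eta)\sqrt{2\varepsilon/3}\le\theta<1 .
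\]

\section*{Discussion and conclusion}
We have extended the main result of \cite{FO22} to every observation probability, with an error bound for the finite population. The outcome depends strongly on the norm. Under SC, goodness records only the individual's own actions, and its law can be singular. Under SS and SH, it also records the histories of recipients, of their recipients, and so on. This branching produces a density for every $\theta<1$.

The results also supply the moments needed by the criterion of Murase and Hilbe \cite{MH}. Let $b$ and $c$ be the benefit and cost of cooperation. For SS with $e_1=0$, their Eqs.~(14) and (15) say that discrimination is the unique best action rule for a rare mutant with the resident norm exactly when
\[
\frac{\E X^*}{\rho\,\E (X^*)^2}<\frac bc<\frac{\E(1-X^*)}{\rho\,\E[X^*(1-X^*)]} .
\]
Theorem~\ref{thm:main}(a) determines these moments to any accuracy. For fixed $\theta$ and $e_2\to0$, the endpoints tend to $1$ and $1/(1-a(\theta))$ (see SI). At $\theta=1$, this is the known range $1<b/c<2$ \cite{FO23,MH}. For small $\theta$, the width of the limiting range is asymptotic to $\theta/2$.

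Some cases remain open. Lemma~\ref{lem:contract} does not cover BGGG and BBBG, both of which condemn help to a good recipient. Theorem~\ref{thm:shape} does not give the precise local behavior at points with $\gamma\ell(x)=1$. The bound~\eqref{eq:bound} is not informative when the expected number of observers stays bounded. Mixed populations and third-order norms are also outside this study. For third-order norms, an opinion depends on two earlier opinions, so the traces themselves branch.

\begin{thebibliography}{99}
\bibitem{NS} M. A. Nowak and K. Sigmund. Evolution of indirect reciprocity. \emph{Nature} 437, 1291--1298 (2005).
\bibitem{OI} H. Ohtsuki and Y. Iwasa. How should we define goodness? Reputation dynamics in indirect reciprocity. \emph{J. Theor. Biol.} 231, 107--120 (2004).
\bibitem{Uchida} S. Uchida. Effect of private information on indirect reciprocity. \emph{Phys. Rev. E} 82, 036111 (2010).
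\bibitem{Hilbe} C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee and M. A. Nowak. Indirect reciprocity with private, noisy, and incomplete information. \emph{PNAS} 115, 12241--12246 (2018).
\bibitem{FO22} Y. Fujimoto and H. Ohtsuki. Reputation structure in indirect reciprocity under noisy and private assessment. arXiv:2203.12898 (2022).
\bibitem{FO23} Y. Fujimoto and H. Ohtsuki. Evolutionary stability of cooperation in indirect reciprocity under noisy and private assessment. arXiv:2302.03265 (2023).
\bibitem{FO24} Y. Fujimoto and H. Ohtsuki. Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment. arXiv:2310.12581 (2023).
\bibitem{Okada} I. Okada, T. Sasaki and Y. Nakai. A solution for private assessment in indirect reciprocity using solitary observation. \emph{J. Theor. Biol.} 455, 7--15 (2018).
\bibitem{Morsky} B. Morsky, J. B. Plotkin and E. Ak\c{c}ay. Convergence of reputations under indirect reciprocity. arXiv:2404.10121 (2024).
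\bibitem{US} S. Uchida and T. Sasaki. Effect of assessment error and private information on stern-judging in indirect reciprocity. \emph{Chaos Solitons Fractals} 56, 175--180 (2013).
\bibitem{KH} M. Krellner and T. A. Han. We both think you did wrong: How agreement shapes and is shaped by indirect reciprocity. arXiv:2304.14826 (2023).
\bibitem{MH} Y. Murase and C. Hilbe. Indirect reciprocity under opinion synchronization. arXiv:2409.05551 (2024).
\bibitem{GM} B. L. Granovsky and N. Madras. The noisy voter model. \emph{Stoch. Process. Appl.} 55, 23--43 (1995).
\bibitem{Sznitman} A.-S. Sznitman. Topics in propagation of chaos. \emph{Lecture Notes in Math.} 1464, 165--251 (1991).
\bibitem{FM} N. Fournier and S. Mischler. Rate of convergence of the Nanbu particle system for hard potentials and Maxwell molecules. \emph{Ann. Probab.} 44, 589--627 (2016).
\bibitem{Solomyak} B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem). \emph{Ann. Math.} 142, 611--625 (1995).
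\bibitem{Erdos} P. Erd\H{o}s. On a family of symmetric Bernoulli convolutions. \emph{Amer. J. Math.} 61, 974--976 (1939).
\bibitem{Liu} Q. Liu. Asymptotic properties and absolute continuity of laws stable by random weighted mean. \emph{Stoch. Process. Appl.} 95, 83--107 (2001).
\bibitem{Leckey} K. Leckey. On densities for solutions to stochastic fixed point equations. arXiv:1604.05787 (2016).
\bibitem{Esseen} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 210--216 (1966).
\end{thebibliography}

\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary Information}

\subsection*{Proof of Theorem~\ref{thm:shape}}
Improving a Fourier bound by repeated use of a fixed-point equation is a standard method \cite{Liu,Leckey}. Here the choice of map depends on the variable to which it is applied, and we need local bounds with exact exponents.

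Write $\phi=\phi^*$ and $\hat\sigma(\xi)=\int\exp(\mathrm{i}\xi x)\,\sigma(\mathrm{d}x)$. A lower star denotes the image of a measure. Equation~\eqref{eq:fix} reads $\phi=(1-d)T_*\phi+\nu$, where $\nu=M_*(\phi\otimes r\phi)$. Hence
\begin{equation}\label{eq:series}
\phi=\sum_{n\ge0}(1-d)^n\,T^n_*\nu .
\end{equation}
For $u,v\in J$, the numbers $u-\mu_1$ and $f(v)-\mu_1$ never have opposite signs, and $|f(v)-\mu_1|=\rho v\ge\rho e_2$. Thus
\begin{equation}\label{eq:supp}
T^n_*\nu\ \text{ is supported on }\ \{x:\ \theta\rho e_2\lambda^n\le|x-\mu_1|\le\lambda^n\}.
\end{equation}
We use the following fact repeatedly. If $\sigma$ is a finite measure of compact support and $\hat\sigma=O(|\xi|^{-s})$, then $\widehat{g\sigma}=O(|\xi|^{-s})$ for every smooth $g$. Indeed, $g$ may be taken to have compact support, and then $\widehat{g\sigma}$ is the convolution of $\hat\sigma$ with a rapidly decreasing function.

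\medskip\noindent{\bf Step 1: $\hat\phi(\xi)=O(|\xi|^{-\gamma})$.} Let $\chi$ be the Fourier transform of $K\phi$. Then
\begin{equation}\label{eq:prod}
\hat\phi(\xi)=\prod_{k\ge0}\chi(w_k\xi),\qquad |\chi(\xi)|\le1-d+|\widehat{r\phi}(\rho\xi)| .
\end{equation}
The law $K\phi$ lies in $[0,1]$ and is not a point mass, so $\kappa:=\max_{\lambda\le|\xi|\le1}|\chi(\xi)|<1$. If $|\xi|\ge1/\theta$, some $w_k|\xi|$ lies in $[\lambda,1]$, and therefore $|\hat\phi(\xi)|\le\kappa$. Since $r\ge e_2$ on $J$, we have $|\widehat{r\phi}|\le d-e_2+e_2|\hat\phi|$. It follows that
\[
|\chi(\xi)|\le1-e_2(1-\kappa)\qquad\text{for }|\xi|\ge1/(\rho\theta).
\]
This bound applies to $\log|\xi|/\log(1/\lambda)-O(1)$ factors of the product. Hence $\hat\phi=O(|\xi|^{-s})$ for some $s>0$. The same holds for $\widehat{r\phi}$, so Eq.~\eqref{eq:prod} gives
\[
|\chi(\xi)|\le(1-d)(1+C|\xi|^{-s})\qquad\text{for }|\xi|\ge1 .
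\]
Let $n$ be the number of $k$ with $w_k|\xi|\ge1$. Then $\lambda^n<1/(\theta|\xi|)$, and the sum of $(w_k|\xi|)^{-s}$ over these $k$ is at most $1/(1-\lambda^s)$. Using $1-d=\lambda^\gamma$, we conclude that
\[
|\hat\phi(\xi)|\le\lambda^{\gamma n}\exp\bigl(C/(1-\lambda^s)\bigr)=O(|\xi|^{-\gamma}).
\]

\medskip\noindent{\bf Step 2: local decay.} Say that $\sigma$ has \emph{order $s$ at $x$} if there is an open neighborhood $O_x$ of $x$ such that $\widehat{g\sigma}=O(|\xi|^{-s})$ for all smooth $g$ with compact support in $O_x$. This property depends only on $\sigma$ near $x$. It is preserved by finite sums and smooth multipliers, and is transported by invertible affine maps. We claim that, for every integer $m\ge1$,
\begin{equation}\label{eq:order}
\phi\ \text{ has order }\ \gamma\min\{m,\ell(x)\}\ \text{ at every }x\in\mathbb{R}.
\end{equation}
Step 1 gives $m=1$. Assume the claim for $m$, with neighborhoods $O_x$.

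Fix $y$ and consider the compact set $\Gamma=\{(u,v)\in J^2:M(u,v)=y\}$. It is covered by the rectangles $O_u\times O_v$ with $(u,v)\in\Gamma$. By compactness, every sufficiently small set that meets $\Gamma$ lies in one of these rectangles. Choose a finite smooth partition of unity $\{g_i\}$ on $J$ whose supports are so small that this applies to each product $\operatorname{supp}g_i\times\operatorname{supp}g_j$. Then
\[
\nu=\sum_{i,j}M_*(g_i\phi\otimes g_jr\phi).
\]
If the product of supports misses $\Gamma$, the corresponding term vanishes near $y$. Otherwise the product lies in some $O_u\times O_v$ with $(u,v)\in\Gamma$. The Fourier transform of that term has modulus
\[
|\widehat{g_i\phi}(\lambda\xi)|\;|\widehat{g_jr\phi}(\theta\rho\xi)|=O\bigl(|\xi|^{-\gamma(\min\{m,\ell(u)\}+\min\{m,\ell(v)\})}\bigr).
\]
If either minimum equals $m$, their sum is at least $m+1$. Otherwise it is $\ell(u)+\ell(v)\ge\ell(y)$, by Eq.~\eqref{eq:class}. Hence $\nu$ has order $\gamma\min\{m+1,\ell(y)\}$ at $y$.

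Now let $x\ne\mu_1$. By Eq.~\eqref{eq:supp}, only finitely many terms of Eq.~\eqref{eq:series} contribute near $x$. Each has order $\gamma\min\{m+1,\ell(x)\}$ at $x$, because $\ell(T^{-n}x)\ge\ell(x)$. At $x=\mu_1$, the claim is Step 1. This proves Eq.~\eqref{eq:order}.

\medskip\noindent{\bf Step 3: parts (a) and (b).} If $\gamma\ell(x)>k+1$, take $m$ large in Eq.~\eqref{eq:order} and a cutoff $g$ equal to $1$ near $x$. Then $(1+|\xi|)^k\widehat{g\phi}$ is integrable, and Fourier inversion gives (b). In particular, $\phi$ has a density near every point of infinite class. The points of finite class are countable. They carry no mass, because a measure whose Fourier transform tends to zero has no atoms. This proves (a).

\medskip\noindent{\bf Step 4: part (c).} Put $I_\delta(x)=\phi([x-\delta,x+\delta])$ for $0<\delta<1$. Since $\phi\ge(1-d)^nT^n_*\phi$, choosing the least $n$ with $\lambda^n\le\delta$ gives $I_\delta(\mu_1)\ge(1-d)\delta^\gamma$. Equation~\eqref{eq:fix} and $\lambda+\theta\rho\le1$ also give
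\[
I_\delta(T(u))\ge(1-d)\,I_\delta(u),\qquad I_\delta(M(u,v))\ge e_2\,I_\delta(u)\,I_\delta(v).
\]
Induction over an expression that realizes $\ell(x)$ proves the lower bound.

For the upper bound, we use Esseen's inequality \cite{Esseen}: every finite positive measure $\sigma$ satisfies
\[
\sigma([x-\delta,x+\delta])\le C\delta\int_{|\xi|\le1/\delta}|\hat\sigma(\xi)|\,\mathrm{d}\xi
\]
with an absolute constant $C$. Apply it to $g\phi$, where $g\ge0$ is a cutoff equal to $1$ near $x$. By Eq.~\eqref{eq:order} with $m=\ell(x)$, and since $\gamma\ell(x)<1$, the right side is $O(\delta^{\gamma\ell(x)})$.

\medskip\noindent{\bf Step 5: part (d).} If $\theta<d$, then $\gamma>1$, and Step 1 gives a bounded continuous density. If $\theta>d$, then $\gamma<1$, and (c) applies at $\mu_1$. If $\theta=d$, then $|\hat\nu(\xi)|=|\hat\phi(\lambda\xi)|\,|\widehat{r\phi}(\theta\rho\xi)|=O(|\xi|^{-2})$, so $\nu$ has a bounded density. Since $1-d=\lambda$, the densities of all terms in Eq.~\eqref{eq:series} have the same bound. By Eq.~\eqref{eq:supp}, the number of their supports containing any one point is bounded. Hence their sum is bounded. \qed

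\subsection*{Proof of Theorem~\ref{thm:rare}}
\noindent{\bf Step 1: the function $a$.} Put $s=\sum_kw_k^2=\theta/(2-\theta)$. Consider the Markov chain on $[0,1]$ with transition operator
\[
P_\theta g(x)=x\,g(0)+(1-x)\sum_kw_k\,g\bigl(w_k(1-x)\bigr).
\]
From any $x$, it visits $0$ within the next two steps with probability $x+s(1-x)^2\ge3s/4$. It therefore has a unique stationary law, whose mass at $0$ is the reciprocal of the mean return time to $0$. That return time has mean equal to the right side of Eq.~\eqref{eq:a}, so the mass is $a=a(\theta)$.

Let $\zeta$ have the stationary law. One step of the chain gives $\Pp(\zeta=0)=\E\zeta$ and $\E\zeta=s\,\E(1-\zeta)^2$. Thus $\E\zeta=a$ and $s(1-2a)\le a\le s(1-a)$. These are the stated bounds on $a$.

\medskip\noindent{\bf Step 2: the recipients of defection.} Let $\bar X=1-X^*$ and $m=\E\bar X$, so that $d=e_1+\alpha m$. Define the law of $Q$ by
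\[
d\,\E g(Q)=\E[(e_1+\alpha\bar X)\,g(\bar X)].
\]
This is the law of the recipient's value of $\bar X$, given that the donor defects. By Theorem~\ref{thm:main}(a), we may write $\bar X=e_2+\rho\sum_kw_kV_k$ with independent $V_k$. Each $V_k$ is $0$ with probability $1-d$ and a copy of $1-Q$ with probability $d$. Taking means gives $m=e_2+\rho d(1-\E Q)$, and hence
\begin{equation}\label{eq:mean}
\alpha\rho\,d\,\E Q=e_1+\alpha e_2-(1-\alpha\rho)d .
\end{equation}
The weight $e_1+\alpha\bar X$ is increasing in $\bar X$, so $\E Q\ge m$. As $d\ge\alpha m$, Eq.~\eqref{eq:mean} gives $\alpha^2\rho m^2\le\varepsilon$. Since $1-\alpha\rho\le2\varepsilon$, we obtain, uniformly in $\theta$,
\begin{equation}\label{eq:dQ}
m=O(\sqrt\varepsilon),\qquad d=O(\sqrt\varepsilon),\qquad d\,\E Q=\varepsilon\bigl(1+O(\sqrt\varepsilon)\bigr).
\end{equation}
It remains to prove that $\E Q\sim d+a(\theta)$.

Put $\bar X_k=\bar X-\rho w_kV_k$, which is independent of $V_k$, and take $Q$ independent of these variables. Substitute the series for $\bar X$ into the weight $e_1+\alpha\bar X$. This gives
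\begin{equation}\label{eq:bias}
\E g(Q)=\pi\,\E g(\bar X)+\alpha\rho\sum_kw_k\,\E\bigl[(1-Q)\,g\bigl(\bar X_k+\rho w_k(1-Q)\bigr)\bigr],
\end{equation}
where $\pi=(e_1+\alpha e_2)/d=1-\alpha\rho(1-\E Q)$ by Eq.~\eqref{eq:mean}. Also, $\bar X_k\ge0$ and $\lambda m\le\E\bar X_k\le m$.

\medskip\noindent{\bf Step 3: the limit.} By passing to subsequences, it suffices to consider parameters with $\varepsilon\to0$ and $\theta\to\theta_0\in[0,1]$.

Suppose that $\theta_0>0$. For Lipschitz $g$, Eqs.~\eqref{eq:dQ} and \eqref{eq:bias} give $\E g(Q)=\E P_\theta g(Q)+O(\sqrt\varepsilon)$. Moreover, $P_\theta g$ converges uniformly to the continuous function $P_{\theta_0}g$. Every weak limit of the law of $Q$ is therefore stationary for $P_{\theta_0}$. By Step 1, $\E Q\to a(\theta_0)>0$. The same argument, applied to the stationary laws, gives $a(\theta)\to a(\theta_0)$. Since $d\to0$, we have $\E Q\sim d+a(\theta)$.

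Suppose that $\theta_0=0$. Taking $g(x)=x$ in Eq.~\eqref{eq:bias} gives
\[
\E Q=m\,(1+O(\theta))+\alpha\rho^2s\,\E(1-Q)^2 .
\]
Thus $\E Q\to0$, so $\E(1-Q)^2\to1$ and $\E Q\sim m+s$. By Eq.~\eqref{eq:dQ}, $\varepsilon/d\to0$, and hence $m=(d-e_1)/\alpha\sim d$. Step 1 gives $s\sim a(\theta)$. Again $\E Q\sim d+a(\theta)$, which proves Eq.~\eqref{eq:rare}. \qed

\medskip
Finally, let $e_1=0$. Then $\E[X^*(1-X^*)]/\E(1-X^*)=1-\E Q$. For fixed $\theta$ and $e_2\to0$, we have shown that $\E Q\to a(\theta)$ and $m\to0$. This gives the limiting endpoints $1$ and $1/(1-a(\theta))$ stated in the Discussion.

\end{document}
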